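# Approximate Minimum Spanning Trees and Single-Linkage Costs on Acyclic Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The join of an acyclic relational database can have exponentially many rows, in a dimension that grows with the input. We show that a $(1+\epsilon)$-approximate Euclidean minimum spanning tree of these rows can be found in randomized time polynomial in the size of the tables and $1/\epsilon$. The tree is returned as a short program that maps any row to its parent in polynomial time. We also give a fully polynomial randomized approximation scheme for the minimum weight. Both results extend to any fixed positive integer power of the edge lengths. They also extend to the cost of single-linkage $k$-clustering for all $k$ at once, if $k$ may be perturbed by $\epsilon k$.

In contrast, the longest edge of the minimum spanning tree is PSPACE-hard to approximate within $(n\sqrt d)^{1-\gamma}$ for any fixed $\gamma\in(0,1)$. Here $n$ bounds the number of rows in a table and $d$ is the dimension. A factor $O(n\sqrt d)$ is achievable.

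## 1 Introduction

Data for a learning task is often spread over the tables $T_1,\dots,T_m$ of a relational database. The data points are the rows of the **design matrix** $J=T_1\Join\cdots\Join T_m$, that is, the vectors whose restriction to each table's columns is a row of that table. With $n$ rows per table, $J$ can have $n^m$ rows.

The database is **acyclic** if its tables can be arranged in a **join tree**, in which the tables containing any given column form a subtree. A **relational algorithm** is one that runs in time polynomial in the size of the tables on all acyclic databases. Neither the number of tables nor the dimension is treated as a constant.

Moseley, Pruhs, Samadian and Wang [22] asked which standard algorithms have relational implementations, and whether those that do not have relational substitutes of similar quality. They gave a constant approximation for $k$-means. Later work on relational clustering has also concentrated on objectives defined by $k$ centers [3, 8, 14, 15]. For these objectives a solution is small, and it can be computed from a small weighted summary of $J$.

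We take up the question for clustering by connectivity. Its basic object is the minimum spanning tree (MST), whose edges are the merges of single-linkage clustering [19]. Here the solution is as large as the join. Its cost may be carried by rows that are exponentially many and yet form an exponentially small fraction of $J$. Whether two rows are in one cluster may depend on an exponentially long chain of other rows.

**Relational Spanning Trees:** Throughout, $\mathcal D$ is an acyclic database of bit size $|\mathcal D|$. Its entries are integers of absolute value below $2^B$, and each table has at most $n$ rows. The join is a set $J\subset\mathbb Z^d$ of $N\ge2$ points with the Euclidean distance. Put
$$\Delta=n\lceil\sqrt d\,\rceil .$$
An **$r$-cluster** is a connected component of the graph joining points of $J$ at distance at most $r$. Let $C(r)$ be the number of $r$-clusters.

Fix an integer $z\ge1$. For a spanning tree $\tau$ of $J$, let $\mathrm{cost}_k(\tau)$ be the sum of the $z$-th powers of its $N-k$ smallest edge lengths, or $0$ if $k\ge N$. Let $\mathrm{OPT}_k$ be this quantity for the MST. It is the cost of single-linkage clustering with $k$ clusters, and the least cost of a spanning forest with $k$ components. For $z=1$, $\mathrm{OPT}_1$ is the weight of the MST.

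**Overview of Results:** Our main result constructs a nearly optimal tree.

**Theorem 1.1.** *Given an acyclic database and $\epsilon\in(0,1)$, a randomized algorithm outputs a description of a rooted spanning tree $\tau$ of $J$. The description supports two deterministic queries:*

1. *Given $x\in J$, return the parent of $x$.*
2. *Given $x\in J$ and $r>0$, return the highest vertex in the component of $x$ after all edges of $\tau$ longer than $r$ are deleted.*

*The construction and each query take time polynomial in the input length, $\Delta^z$ and $1/\epsilon$. With probability at least $1-\epsilon$,*
$$\mathrm{cost}_k(\tau)\le(1+\epsilon)\,\mathrm{OPT}_{k-\lfloor\epsilon k\rfloor}\qquad\text{for all }k\ge1,$$
*and the edges of $\tau$ outside the MST have total cost at most $\epsilon\,\mathrm{OPT}_1$.*

The case $k=1$ says that $\tau$ is a $(1+\epsilon)$-approximate MST. The second query gives cluster labels at every height of the hierarchy defined by $\tau$. The costs can also be estimated.

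**Theorem 1.2.** *Given an acyclic database and $\epsilon\in(0,1)$, in time polynomial in $|\mathcal D|$, $\Delta^z$ and $1/\epsilon$ one can compute a summary that yields an estimate $A_k$ for any $k$. With probability at least $1-\epsilon$,*
$$(1-\epsilon)\,\mathrm{OPT}_{k+\lfloor\epsilon k\rfloor}\le A_k\le(1+\epsilon)\,\mathrm{OPT}_{k-\lfloor\epsilon k\rfloor}\qquad\text{for all }k\ge1 .$$
*In particular, the MST weight has a fully polynomial randomized approximation scheme (FPRAS).*

In both theorems $k$ may be exponentially large. If $k$ is polynomially bounded, taking $\epsilon<1/k$ removes the perturbation of $k$.

The approach also applies to DBSCAN [16]. A point is a **core point** if at least $q$ points of $J$, itself included, lie within distance $r$ of it. The **DBSCAN clusters** are the components of the graph joining core points at distance at most $r$. For $q=1$ they are the $r$-clusters.

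**Theorem 1.3.** *For an acyclic database, the number of DBSCAN clusters can be estimated within additive error $\delta\,C(r/\Delta)$, with probability at least $3/4$, in time polynomial in the input length, $q$ and $1/\delta$.*

Single linkage itself has no relational implementation unless PSPACE $=$ BPP, even when distances may be distorted by a large factor.

**Theorem 1.4.** *The following hold for databases whose join tree is a path.*

*(a) For every fixed $\gamma\in(0,1)$, it is PSPACE-hard, given $r$, to distinguish $C(r)=1$ from $C(r)=C(\Delta^{1-\gamma}r)=2$.*

*(b) Assume the randomized Exponential Time Hypothesis. There is $\beta>0$ such that, for every sufficiently large fixed $z$, no randomized algorithm approximates $\mathrm{OPT}_1$ within factor $2$ in time $O(|\mathcal D|^{\beta z})$.*

By (a), the longest MST edge is hard to approximate within $\Delta^{1-\gamma}$, whereas Section 2 achieves factor $\Delta$. Also by (a), replacing $\Delta$ by $\Delta^{1-\gamma}$ in Theorem 1.3 makes the problem PSPACE-hard. By (b), the exponent in Theorem 1.2 has the right order of growth in $z$.

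To our knowledge, these are the first relational algorithms for spanning trees or single-linkage costs. The polynomials in Theorems 1.1 and 1.2 have large degree. For a fixed schema and fixed $\epsilon$, Section 7.2 estimates the MST weight in time nearly linear in $n$.

**Overview of Techniques:** Each column of $J$ takes at most $n$ values. Cutting every axis at its large gaps partitions $J$ into boxes, which we call cells. Cells and clusters interleave: an $r$-cluster lies inside one cell of scale $r$ and is a union of cells of scale $r/\Delta$. Clusters are hard to compute, but a cell is again a join. The shortest edge leaving a short list of cells can be found exactly.

**Repairing Large Clusters:** A cluster made of few cells can be explored completely. Clusters made of many cells are rare compared with the number of cells. We can therefore afford to connect all large clusters within a coarser cell, whether or not they belong together. We call their union a hub.

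Such wrong merges could affect all later scales, and following their effects recursively would take exponential time. Interleaving prevents this, because a hub lies inside a single true cluster at the next scale. We obtain nested partitions, each defined without reference to the earlier ones. We pass from one partition to the next by short runs of Prim's algorithm toward randomly chosen terminals.

**Weighing the Tree:** At each scale, tree edges correspond to distinct cells. Cells are the answers to an acyclic query with projection, so they can be approximately counted and sampled by the algorithm of Arenas, Croquevielle, Jayaram and Riveros [4].

**Paper Organization:** Section 2 introduces cells and proves the hardness results. Section 3 covers related work and the relational tools we use. Section 4 constructs the tree and Section 5 analyzes its cost. Section 6 proves Theorem 1.2. Section 7 treats DBSCAN and fixed schemas.

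## 2 Warm-up: Cells and the Longest Edge

Fix $r>0$. For each column, sort the values that it takes in $J$, and cut between consecutive values that differ by more than $r$. Call the resulting groups **blocks**. An **$r$-cell** is a nonempty subset of $J$ obtained by prescribing one block in every column. Let $M(r)$ be the number of $r$-cells. The partition into cells becomes coarser as $r$ grows.

**Lemma 2.1.** *Every $r$-cluster lies in one $r$-cell. Every $r$-cell has diameter at most $\Delta r$, and so lies in one $(\Delta r)$-cluster. Consequently*
$$M(r)\le C(r)\le M(r/\Delta).$$

*Proof.* Points in different cells differ by more than $r$ in some column. A block has at most $n$ values, with consecutive differences at most $r$. Two points of one cell thus differ by less than $nr$ in each of the $d$ columns. ∎

Let $g$ be the largest gap between consecutive values in any column of $J$. Then $M(r)\ge2$ for $r<g$, and $M(g)=1$. So the longest MST edge has length between $g$ and $\Delta g$. The values occurring in $J$ can be found in polynomial time [25], which gives a $\Delta$-approximation.

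### 2.1 Hardness of Relational Single Linkage

We prove Theorem 1.4 by drawing the configuration graph of a computation in Euclidean space.

**A Machine with One or Two Components:** A *bit machine* has $Q$ states and $\ell$ memory bits. Each state specifies an address. For each state and each value of the addressed bit, a *rule* gives the new state and the new value of that bit. Every configuration has one successor, so each weak component of the configuration graph contains exactly one cycle.

Take a deterministic Turing machine with a read-only input and binary work space $s$, where $s$ is at least logarithmic in the input length. For a given input, simulate it by a bit machine that keeps the head positions in its state. As in [18], add a clock and restarts:

- A counter of $O(s)$ bits is incremented after each simulated step. Its range exceeds the number of configurations of the Turing machine.
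- On rejection, counter overflow, or an attempt to leave the work space, the machine clears its memory and enters the start state.
- On acceptance, it clears its memory and enters an accepting state. From there it keeps clearing its memory and returning to that state.

The increment and clearing routines have no loops. Hence every configuration eventually reaches the start state or the accepting state with all-zero memory. The second of these configurations lies on a cycle. The first leads to the second if the input is accepted, and otherwise lies on a different cycle.

So the graph has one component if the input is accepted and two otherwise. Here $\ell=O(s)$, and $Q$ is polynomial in $s$ and the input length.

**Drawing the Graph:** Use one coordinate per state, one per memory bit, and one *gate* coordinate per rule. This gives $D=3Q+\ell$ coordinates. A configuration is the 0/1 vector that indicates its state and memory and has all gates $0$.

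Draw a transition as a curve with at most five axis-parallel segments in $[0,1]^D$. First raise the gate of its rule to $1$. Then change, one at a time, the at most three coordinates in which the two configurations differ. Finally lower the gate.

We claim that two points at $\ell_\infty$ distance less than $1$ lie on curves of the same component. If neither has a gate equal to $1$, their other coordinates are 0/1 and therefore agree, so their curves share an endpoint. If one has a gate equal to $1$, that gate is positive in the other, so the curves use the same rule. The rule determines the source state and the addressed bit. All other memory bits are constant along the curves and must agree. The curves therefore coincide.

Thus, for points of different components, some coordinate is $0$ in one and $1$ in the other.

Choose positive integers $L,R$, and keep the points whose coordinates are multiples of $1/(LR)$. Encode each coordinate $a$ by the $R$ integers
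$$\lfloor La+j/R\rfloor,\qquad j=0,\dots,R-1 .$$
Increasing $a$ by $1/(LR)$ increases exactly one of them by $1$. Consecutive points of a curve are now at distance $1$, and points of different components are at distance at least $L\sqrt R$.

**The Database:** A layered nondeterministic automaton recognizes the encoded points. It first chooses a rule and a segment, in at most $10Q$ ways, and is deterministic afterwards. Given this choice, each group of $R$ integers is of one of three kinds: it is prescribed, it encodes either $0$ or $1$, or it is an arbitrary encoding. The encodings are the nondecreasing sequences in $\{0,\dots,L\}$ that rise by at most $1$ in total. So $O(QL)$ states and transitions per layer suffice.

For each layer, create a table with a row $(\sigma,\,W a,\,\sigma')$ for each transition from $\sigma$ to $\sigma'$ reading the integer $a$. Consecutive tables share a state column. Choose the integer $W=\mathrm{poly}(Q,L,D,R)$ larger than any distance contributed by all state columns together. The join tree is a path, the rows of the join are the runs, and
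$$n=O(QL),\qquad d=2DR+1,\qquad N\le10Q\,2^\ell(LR+1).$$
If the input is accepted, then $C(2W)=1$. Otherwise $C(r)=2$ for $2W\le r<WL\sqrt R$.

*Proof of Theorem 1.4.* For (a), start from a PSPACE-complete language. We have $\Delta=O(Q\sqrt D\cdot L\sqrt R)$. Taking $L=R$ to be a sufficiently large fixed power of $QD$ gives $L\sqrt R>2\Delta^{1-\gamma}$. Set $r=2W$.

For (b), 3-SAT with $\nu$ variables is decidable in work space $O(\nu)$. Take $R=1$, so that $N\le2^{c\nu}L$ for an absolute constant $c$. Fix $z\ge2$ and let $L=2^{\lceil(2c+2)\nu/z\rceil}$. In the accepting case $\mathrm{OPT}_1\le N(2W)^z$, and otherwise $\mathrm{OPT}_1\ge(WL)^z$. The ratio is at least $2^{\nu-z}$, which exceeds $4$ for large $\nu$.

The database is built in time $2^{O(\nu/z)}$. The supposed algorithm would therefore decide 3-SAT in time $2^{O(\beta+1/z)\nu}$. This contradicts the hypothesis when $\beta$ is small and $z$ is large. ∎

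## 3 Related Work and Background

**Relational Clustering:** Curtin et al. [9] gave a $k$-means algorithm for joins whose running time is exponential in the query size. The algorithm of [22] is polynomial, and uses laminar boxes built around the current centers. Those boxes suggested our use of a coarse geometry that is easy to query. Chen et al. [8] build coresets with additive error. Faster algorithms for fixed queries appear in [3, 14, 15]. Abo-Khamis et al. [2] approximate aggregates under one additive inequality.

**Spanning Trees in Sublinear Models:** Chazelle, Rubinfeld and Trevisan [7] introduced the estimation of MST weight through component counts and truncated searches. Geometric and metric versions appear in [10, 11, 17], and single-linkage costs are studied in [23]. Section 7 uses their method directly. For general point sets, the algorithms based on geometric or distance queries [10, 11, 13] make $N^{\Omega(1)}$ queries, which is exponential in our setting.

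Our tree is a local computation algorithm in the sense of [24]. In general graphs a spanning tree cannot be computed locally, and one settles for a sparse connected subgraph [21]. Truncated Prim searches with random stopping points are used in [6]. Parallel algorithms [5, 20] use a coarse hierarchy to complete unfinished merges cheaply. We borrow both ideas. Our additions are the interleaving of cells with clusters in a join, and the hub partitions that allow consistent parent queries in polynomial time.

**Relational Algorithm Building Blocks:** The **leader** of a nonempty subset of $J$ is its lexicographically smallest point. Order edges by length, then by their smaller endpoint, then by their larger endpoint. "Lightest" and "the MST" refer to this order. The lightest edge leaving any nonempty proper subset of $J$ belongs to the MST.

A **region** is the intersection of $J$ with an explicitly listed union of axis-parallel boxes.

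**Lemma 3.1.** *The following take time polynomial in $|\mathcal D|$ and the length of the given lists.*

*(a) Test whether a region is empty, and otherwise find its leader.*

*(b) For regions $X,Y$, find the pair $(x,y)\in X\times Y$ that minimizes $(\|x-y\|,x,y)$ lexicographically.*

*(c) Given a nonempty list of $r$-cells, express the rest of $J$ as a region, and find the lightest edge leaving their union.*

*Proof.* Restricting $J$ to a box amounts to deleting rows from the tables. For (a), use the emptiness test for acyclic joins [25] and fix the coordinates one at a time.

For (b), it suffices to handle a pair of boxes. Make two copies of the database with disjoint column names, and restrict one to each box. Replace the two copies of each table by their Cartesian product. The result has the same join tree, and its join is $X\times Y$. Each term $(x_j-y_j)^2$ is a function of the row chosen in a single table. The minimum of their sum is thus a sum-product query over the $(\min,+)$ semiring, which takes polynomial time [1]. Break ties by fixing coordinates in order.

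For (c), view a cell as a sequence of $d$ blocks. An unlisted sequence has a shortest prefix that is not a prefix of any listed sequence. There are at most $nd$ such prefixes per listed cell, and each defines a box. Apply (b) to the union and its complement in both orders, and take the smaller answer. ∎

We use the following theorem of [4]. For conjunctive queries of bounded hypertree width, with projection allowed, the number of distinct answers has an FPRAS, and the answers have a fully polynomial almost uniform sampler. Both the query and the database are part of the input. Acyclic queries have hypertree width one.

**Lemma 3.2.** *In time polynomial in the input length, $1/\xi$ and $\log(1/\eta)$, one can estimate $M(r)$ within factor $1\pm\xi$ with probability $1-\eta$. In the same time one can sample an $r$-cell within total variation distance $\xi$ of uniform.*

*Proof.* For each column, choose a table containing it and add a new column holding the index of the block. The database stays acyclic. The $r$-cells are the distinct projections of the join onto the new columns. ∎

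## 4 The Spanning Tree Algorithm

Let $t\ge2$ be a power of two, fixed in Section 5. In this section, "efficiently" means in time polynomial in $|\mathcal D|$ and $t$.

A **level-$i$ cell** is a $\Delta^i$-cell, and a **level-$i$ cluster** is a $\Delta^i$-cluster. At negative levels both are single points. Let $H$ be the least integer with $\Delta^H\ge2^{B+1}\sqrt d$. Then $H=O(B)$, and $J$ is a single level-$H$ cluster.

### 4.1 Hub Construction

A level-$i$ cluster is **large** if it contains more than $t^3$ level-$(i-2)$ cells. Otherwise it is **small**.

The **hub** of a level-$i$ cell is the union of its large level-$i$ clusters and the level-$i$ cluster of its leader. Let $\mathcal P_i$ be the partition of $J$ whose **parts** are these hubs and the remaining level-$i$ clusters. Write $\preceq$ for "refines". Lemma 2.1 gives
$$\text{level-}(i-1)\text{ cells}\ \preceq\ \text{level-}i\text{ clusters}\ \preceq\ \mathcal P_i\ \preceq\ \text{level-}i\text{ cells}.\tag{1}$$
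In particular, $\mathcal P_{i-1}\preceq\mathcal P_i$. The partition $\mathcal P_{-1}$ consists of single points, and $\mathcal P_H=\{J\}$.

A part of $\mathcal P_i$ is **bulky** if it is the hub of a level-$i$ cell that contains more than $t^3$ level-$(i-1)$ cells. This condition concerns the whole cell, so it can be checked without finding the members of the hub.

**Lemma 4.1.** *Given $x\in J$ and $i$, one can efficiently:*

*(a) decide whether the level-$i$ cluster of $x$ is large, and if it is small, list its level-$(i-2)$ cells;*

*(b) find the leader of the part of $\mathcal P_i$ containing $x$, and decide whether that part is a hub;*

*(c) decide whether that part is bulky, and if not, list its at most $t^3$ level-$(i-1)$ cells.*

*Proof.* For (a), start with the level-$(i-2)$ cell of $x$. While the lightest edge leaving the current union has length at most $\Delta^i$, add the cell at its other end. Stop early if $t^3+1$ cells are found.

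For (b), find the leader $y$ of the level-$i$ cell of $x$. If the cluster of $x$ is large or contains $y$, then the part is the hub and its leader is $y$. Otherwise the part is the cluster listed in (a).

For (c), a part that is not a hub is a small cluster, and we coarsen the list from (a). For a hub, use Lemma 3.1 to list the level-$(i-1)$ cells in the level-$i$ cell, stopping at $t^3+1$. If there are at most $t^3$, apply (b) to one point of each. ∎

### 4.2 Connecting the Parts

The only random choice is a pairwise independent hash function from points to $\{0,\dots,t-1\}$. A random affine map over $\mathbb F_2$, applied to the binary encoding of the point, will do. A part is **marked** if its leader hashes to $0$. The tree is described by the database, $t$ and this function.

**Algorithm Description:** There are rounds $i=0,\dots,H$. In round $i$, call the parts of $\mathcal P_{i-1}$ **nodes** and the level-$(i-2)$ cells **atoms**. By (1), each node is a union of atoms and lies in one level-$i$ cluster.

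The **root node** of a part $P\in\mathcal P_i$ is the node containing its leader. A node is a **terminal** if it is a root node, or it is bulky, or it is marked and lies in a large level-$i$ cluster.

Each node $p\subseteq P$ other than the root node receives an **exit edge** as follows.

1. If $p$ is not a terminal, run Prim's algorithm on nodes, starting from $p$. Each step takes the lightest edge leaving the union of the nodes found so far, and adds the node at its other end.
2. The search *succeeds* as soon as it adds a terminal. It *fails* if it holds $t^3$ nodes and no terminal, or if no edge of length at most $\Delta^i$ leaves the union.
3. If the search succeeds, the exit edge is the first edge on the path from $p$ to the terminal in the search tree.
4. If the search fails, or $p$ is a terminal, the exit edge joins the leader of $p$ to the leader of $P$. We call this edge a **link**.

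Lemma 4.1 lets us recognize terminals. A search expands only nodes that are not bulky, so its current union consists of at most $t^6$ atoms. By Lemma 3.1, an exit edge can be computed efficiently from any point of its node. This computation never asks for another exit edge.

Let $\tau$ be the set of exit edges from all rounds.

**Lemma 4.2.** *For every choice of the hash function:*

*(a) Following exit edges from any node of $P\in\mathcal P_i$ reaches the root node of $P$ in at most $t^3$ steps.*

*(b) $\tau$ is a spanning tree of $J$, and every part of every $\mathcal P_i$ induces a subtree.*

*(c) Every exit edge of round $i$ has length at most $\Delta^{i+1}$. If it is not a link, it belongs to the MST.*

*Proof.* For (a), a link reaches the root node at once. Suppose then that the search from $p$ succeeds. It stays within the level-$i$ cluster $K\subseteq P$ that contains $p$.

In the complete graph on $K$, contract each node, and then identify all terminals into one vertex. Let $F$ be the unique MST of the resulting multigraph. Up to its last step, a successful search in $K$ is exactly Prim's algorithm in this multigraph. So the path it finds is the path in $F$ to the terminal vertex.

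For $p$, this path has fewer than $t^3$ edges. Every node on it with a successful search has the next edge of the same path as its exit edge. We therefore follow the path until we meet a terminal or a node whose search fails. That node is the root node or has a link.

By (a), the exit edges of round $i$ form a tree on the nodes of each $P\in\mathcal P_i$. Induction on $i$ gives (b).

For (c), the edge lies within a level-$i$ cell, whose diameter is at most $\Delta^{i+1}$. Every edge added by a search is the lightest edge leaving a subset of $J$, and so is an MST edge. ∎

### 4.3 Answering Queries

Root $\tau$ at the leader of $J$. Exit edges need not point toward this root, so we must orient them.

For a part $P$, let $\mathrm{top}(P)$ be its highest vertex in $\tau$. Let $\mathrm{up}(P)$ be the edge from $\mathrm{top}(P)$ to its parent, if there is one.

**Lemma 4.3.** *Both queries of Theorem 1.1 can be answered efficiently.*

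*Proof.* Let $P_i\in\mathcal P_i$ be the part containing $x$. We compute $\mathrm{top}(P_i)$ and $\mathrm{up}(P_i)$ for $i=H,H-1,\dots,-1$. They are known for $P_H=J$.

Given them for $P_i$, let $p'$ be the node containing $\mathrm{top}(P_i)$. If $p'=P_{i-1}$, both values carry over. Otherwise follow exit edges from $P_{i-1}$ and from $p'$ to the root node. This reveals the path from $P_{i-1}$ to $p'$ in the tree on nodes. Its first edge is $\mathrm{up}(P_{i-1})$, and the endpoint of that edge in $P_{i-1}$ is $\mathrm{top}(P_{i-1})$.

Each level needs at most $2t^3$ exit edges. At the end, $\mathrm{up}(P_{-1})$ joins $x$ to its parent.

For the second query, the answer is $x$ if $r<1$, and the root of $\tau$ if $r\ge\Delta^H$. Otherwise let $\Delta^i\le r<\Delta^{i+1}$. By Lemma 4.2(c), all tree edges inside a part of $\mathcal P_{i-1}$ have length at most $r$. Start at $P_{i-1}$, and move from part to part of $\mathcal P_{i-1}$ along $\mathrm{up}(\cdot)$ for as long as that edge exists and has length at most $r$. Return the top of the last part.

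The walk stays inside one level-$(i+1)$ cluster, hence inside one part of $\mathcal P_{i+1}$. By Lemma 4.2(a) and (b), it meets at most $2t^3+1$ parts of $\mathcal P_i$. Within each of these it meets at most $2t^3+1$ parts of $\mathcal P_{i-1}$. ∎

## 5 Analysis of the Spanning Tree Algorithm

Only links can lie outside the MST. We first bound their number in one round. We then compare the cluster counts of $\tau$ with the true counts, and finally integrate over all scales.

**Lemma 5.1.** *The expected number of links in round $i$ is at most $4\,C(\Delta^{i-2})/t$.*

*Proof.* Let $M$ be the number of atoms. Then $M\le C(\Delta^{i-2})$, and there are at most $M$ nodes.

A small level-$i$ cluster produces no links. It has no bulky node, since the level-$(i-1)$ cell of such a node has more than $t^3$ atoms and lies within the cluster. It is either a part of $\mathcal P_i$ or the cluster of the leader of a hub, so it contains a root node. That node is its only terminal. The cluster has at most $t^3$ nodes, so every search in it succeeds.

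We divide the nodes of large clusters into three groups.

*Bulky nodes.* They lie in distinct level-$(i-1)$ cells, each with more than $t^3$ atoms. There are at most $M/t^3$ of them.

*Nodes of large clusters that have fewer than $t^2$ nodes.* There are at most $M/t^3$ large clusters, so there are at most $M/t$ such nodes.

*All other nodes.* Fix such a node $p$. Consider the first $t^2$ nodes, including $p$, that Prim's algorithm would find from $p$ if it never stopped. They lie in the cluster of $p$ and do not depend on the hash function. If $p$ has a link, then either $p$ is marked or none of these nodes is marked. The first event has probability $1/t$. By pairwise independence, the number of marked nodes among them has mean $t$ and variance at most $t$. By Chebyshev's inequality, the second event has probability at most $1/t$.

The total is at most $M/t^3+M/t+2M/t\le4M/t$. ∎

Let $C_\tau(r)$ be one plus the number of edges of $\tau$ longer than $r$. Let $\Lambda(r)$ be the number of links longer than $r$.

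**Lemma 5.2.** *Let $0<\delta<1$ and $t\ge4(H+1)^2/\delta^2$. With probability at least $1-\delta$, for all $r>0$,*
$$0\le C_\tau(r)-C(r)\le\Lambda(r)\le\delta\,C(r/\Delta^3).$$

*Proof.* The components of $\tau$ at threshold $r$ refine the $r$-clusters, which gives the first inequality. The MST has exactly $C(r)-1$ edges longer than $r$, so Lemma 4.2(c) gives the second.

By Markov's inequality and a union bound, with probability at least $1-\delta$ every round $i$ has at most $\delta\,C(\Delta^{i-2})/(H+1)$ links. A round contributes to $\Lambda(r)$ only if $\Delta^{i+1}>r$, and in that case $C(\Delta^{i-2})\le C(r/\Delta^3)$. Sum over the rounds. ∎

For a step function $F$ on $(0,\infty)$, define
$$I_k(F)=\int_0^\infty (F(r)-k)_+\;z\,r^{z-1}\,dr .$$
Among the $N-k$ shortest edges of $\tau$, exactly $(C_\tau(r)-k)_+$ are longer than $r$. Hence $I_k(C_\tau)=\mathrm{cost}_k(\tau)$, and likewise $I_k(C)=\mathrm{OPT}_k$.

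**Lemma 5.3.** *Let $\delta\le\epsilon/(2\Delta^{3z})$. Suppose that $F$ is an integer-valued step function with $|F(r)-C(r)|\le\delta\,C(r/\Delta^3)$ for all $r>0$. Then, for all $k\ge1$,*
$$(1-\epsilon)\,\mathrm{OPT}_{k+\lfloor\epsilon k\rfloor}\le I_k(F)\le(1+\epsilon)\,\mathrm{OPT}_{k-\lfloor\epsilon k\rfloor}.$$

*Proof.* Put $G=C(r/\Delta^3)$. If $G\le4k$, then $|F(r)-C(r)|$ is an integer at most $4\delta k\le\epsilon k$. If $G>4k$, then $\delta G\le2\delta(G-2k)$. In both cases
$$|F(r)-C(r)|\le\lfloor\epsilon k\rfloor+2\delta\,\bigl(C(r/\Delta^3)-2k\bigr)_+ .$$
By a change of variable, the last term integrates against $zr^{z-1}$ to $2\delta\Delta^{3z}\,\mathrm{OPT}_{2k}\le\epsilon\,\mathrm{OPT}_{2k}$. Therefore
$$\mathrm{OPT}_{k+\lfloor\epsilon k\rfloor}-\epsilon\,\mathrm{OPT}_{2k}\le I_k(F)\le\mathrm{OPT}_{k-\lfloor\epsilon k\rfloor}+\epsilon\,\mathrm{OPT}_{2k}.$$
The lemma follows because $\mathrm{OPT}_j$ is nonincreasing in $j$. ∎

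*Proof of Theorem 1.1.* Set $\delta=\epsilon/(2\Delta^{3z})$, and take the least power of two $t$ allowed by Lemma 5.2. Lemmas 4.2 and 4.3 give the tree and the queries. Lemmas 5.2 and 5.3, with $F=C_\tau$, give the bound on $\mathrm{cost}_k(\tau)$.

On the event of Lemma 5.2, $\Lambda(r)=0$ whenever $C(r/\Delta^3)=1$. Thus $\Lambda(r)\le2\delta\,(C(r/\Delta^3)-1)$ for all $r$. The links have total cost
$$\int_0^\infty\Lambda(r)\,z\,r^{z-1}\,dr\le2\delta\Delta^{3z}\,\mathrm{OPT}_1=\epsilon\,\mathrm{OPT}_1 .\qquad∎$$

## 6 Weighing the Tree

*Proof of Theorem 1.2.* Build $\tau$ with $\delta=\epsilon/(8\Delta^{3z})$ in Lemma 5.2.

For an atom $a$ of round $i$, define $\lambda_i(a)$ as follows. If $a$ contains the leader of its node, and that node is not a root node, then $\lambda_i(a)$ is the length of the node's exit edge. Otherwise $\lambda_i(a)=0$. This value is efficiently computable, and each exit edge of round $i$ comes from exactly one atom. Hence
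$$C_\tau(r)=1+\sum_{i=0}^{H}M(\Delta^{i-2})\cdot\Pr_a[\lambda_i(a)>r],\tag{2}$$
where $a$ is a uniformly random atom of round $i$.

Let $\xi=\delta/(3(H+1))$. For each round, use Lemma 3.2 to estimate the number of atoms within factor $1\pm\xi$, and to draw $O(\xi^{-2}\log(2(H+1)/\epsilon))$ independent atoms. Substitute the estimated counts and the empirical probabilities into (2).

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\epsilon/2$ all counts are accurate and all empirical probabilities are within $2\xi$ of the true ones, simultaneously for every $r$. The term of round $i$ then has error at most $3\xi M(\Delta^{i-2})$. Both the term and its estimate vanish unless $\Delta^{i+1}>r$. So the total error is at most $\delta\,C(r/\Delta^3)$.

On the event of Lemma 5.2, the estimate is therefore within $2\delta\,C(r/\Delta^3)$ of $C(r)$. Round it to the nearest integer to obtain $F(r)$. Since $C(r)$ is an integer, rounding at most doubles the error.

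The summary is the nonincreasing step function $F$, which has polynomially many steps. Set $A_k=I_k(F)$ and apply Lemma 5.3 with $4\delta$ in place of $\delta$. The number $A_k$ is a nonnegative integer combination of the $z$-th powers of sampled lengths, so it can be evaluated to any relative precision. ∎

**The Role of Counting:** Any FPRAS for the MST weight yields the FPRAS of [4] for acyclic queries with projection. To see this, suppose the query has $A$ answers. Delete rows that occur in no join result, and rename the values of each column to $1,\dots,n$. Multiply the output columns by $2W$, where $W>\Delta$, and add a table with one new column and rows $0,W,\dots,LW$.

Let $N$ and $\Delta$ refer to the original database. The new MST has fewer than $N(L+1)$ edges of length at most $\Delta$, then $AL$ edges of length $W$, and then $A-1$ edges of length at most $2W\Delta$. For $L\ge4\Delta/\epsilon$ and $W\ge4N\Delta/\epsilon$, its weight is between $ALW$ and $(1+\epsilon)ALW$.

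## 7 Extensions

### 7.1 Counting DBSCAN Clusters

*Proof of Theorem 1.3.* Use the $(r/\Delta)$-cells. They have diameter at most $r$, and their number is $M\le C(r/\Delta)$. All core points of one cell belong to one DBSCAN cluster.

The core points of a cell form a region that we can compute. If the cell has at least $q$ points, all of them are core points. Otherwise list its points, and test each by finding its $q$ nearest points. Both listings use Lemma 3.1, treating single points as $\frac12$-cells.

Say that a cluster $K$ *touches* a cell if the cell has a point within distance $r$ of $K$. A cell with at least $q$ points is touched by one cluster. In any other cell, each core point is within distance $r$ of one cluster, and each remaining point is within distance $r$ of fewer than $q$ clusters. So every cell is touched by at most $q^2$ clusters. With $s=\lceil2q^2/\delta\rceil$, at most $\delta M/2$ clusters touch more than $s$ cells.

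Starting from a cell that meets $K$, we can explore $K$. For each cell known to meet $K$, list the cells within distance $r$ of its core points, one at a time, by Lemma 3.1. Add a listed cell to the exploration if the two sets of core points are within distance $r$. Give up when more than $s$ distinct cells have been seen. We give up exactly when $K$ touches more than $s$ cells.

Give a cell the value $0$ if it has no core point or the exploration gives up. Otherwise its value is the reciprocal of the number of cells meeting its cluster. The values lie in $[0,1]$, and their sum is the number of clusters touching at most $s$ cells. By Lemma 3.2 and Hoeffding's inequality, this sum can be estimated within $\delta M/2$. ∎

### 7.2 Fixed Schemas

We use a result of Dell, Lapinskas and Meeks [12]. Fix $d$, and consider a $d$-partite $d$-uniform hypergraph on $v$ vertices. Suppose an oracle tells whether a product of subsets of the $d$ classes contains an edge. Then the edges can be counted within factor $1\pm\xi$ with probability $2/3$, and sampled within total variation distance $\xi$ of uniform. Each task uses $\mathrm{poly}(\log v,1/\xi)$ oracle calls and $v\cdot\mathrm{poly}(\log v,1/\xi)$ additional time.

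**Theorem 7.1.** *For a fixed acyclic schema and fixed $\epsilon>0$, the MST weight can be estimated within factor $1\pm\epsilon$, with probability at least $3/4$, in time $n\,(B\log n)^{O(1)}$.*

*Proof.* Here $z=1$. Let $r_j=(1+\epsilon)^j$ for $0\le j<h$, where $h=O(B)$ is large enough that $r_{h-1}$ exceeds the diameter. For each $j$, take a randomly shifted grid of side $w_j=\epsilon r_j/(2d)$. Let $G_j$ be the number of occupied grid boxes. Join two occupied boxes if they are within distance $r_j$, and let $c_j$ be the number of components. Then $C((1+\epsilon)r_j)\le c_j\le C(r_j)$.

Since $C(r)=N$ for $r<1$, comparison with $\mathrm{OPT}_1=\int_0^\infty(C(r)-1)\,dr$ shows that
$$N-1+\sum_j\epsilon r_j\,(c_j-1)$$
is within factor $1+\epsilon$ of $\mathrm{OPT}_1$. The number $N$ is computed exactly [1].

The occupied boxes are the edges of a $d$-partite hypergraph on $O(n)$ vertices. Its oracle is an acyclic emptiness test, which takes nearly linear time. Each box has $O(1)$ possible neighbors.

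As in Section 7.1, give a box the reciprocal of the size of its component if that size is at most $2/\delta$, and $0$ otherwise. Sampling estimates $c_j$ within $\delta G_j$, and repetition makes this hold for all $j$ with probability $9/10$. After rounding to an integer, the error is at most $4\delta(G_j-1)$, provided $\delta<1/2$.

An MST edge of length $\lambda$ is cut by the grid with probability at most $d\lambda/w_j$. Hence $\mathbb E[G_j-1]\le2d^2\,\mathrm{OPT}_1/(\epsilon r_j)$. The total error is at most $\sum_j4\delta\epsilon r_j(G_j-1)$, whose expectation is at most $8\delta d^2h\,\mathrm{OPT}_1$. Take $\delta=\epsilon/(80d^2h)$, apply Markov's inequality, and rescale $\epsilon$. ∎

## References

[1] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016.

[2] M. Abo-Khamis, S. Im, B. Moseley, K. Pruhs, A. Samadian. Approximate aggregate queries under additive inequalities. arXiv:2003.10588.

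[3] P. K. Agarwal, A. Esmailpour, X. Hu, S. Sintos, J. Yang. Computing a well-representative summary of conjunctive query results. Proc. ACM Manag. Data, 2024.

[4] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. When is approximate counting for conjunctive queries tractable? STOC 2021.

[5] A. Azarmehr, S. Behnezhad, R. Jayaram, J. Łącki, V. Mirrokni, P. Zhong. Massively parallel minimum spanning tree in general metric spaces. SODA 2025.

[6] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni, W. Schudy. Parallel graph algorithms in constant adaptive rounds: Theory meets practice. PVLDB, 2020.

[7] B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. SIAM J. Comput., 2005.

[8] J. Chen, Q. Yang, R. Huang, H. Ding. Coresets for relational data and the applications. NeurIPS 2022.

[9] R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Rk-means: Fast clustering for relational data. AISTATS 2020.

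[10] A. Czumaj, F. Ergün, L. Fortnow, A. Magen, I. Newman, R. Rubinfeld, C. Sohler. Approximating the weight of the Euclidean minimum spanning tree in sublinear time. SIAM J. Comput., 2005.

[11] A. Czumaj, C. Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. SIAM J. Comput., 2009.

[12] H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle. SIAM J. Comput., 2022.

[13] A. Driemel, M. Monemizadeh, E. Oh, F. Staals, D. P. Woodruff. Range counting oracles for geometric problems. SoCG 2025.

[14] A. Esmailpour, S. Sintos. Improved approximation algorithms for relational clustering. arXiv:2409.18498.

[15] A. Esmailpour, S. Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402.

[16] M. Ester, H.-P. Kriegel, J. Sander, X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. KDD 1996.

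[17] G. Frahling, P. Indyk, C. Sohler. Sampling in dynamic data streams and applications. SoCG 2005.

[18] P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. SIAM J. Comput., 2009.

[19] J. C. Gower, G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. Applied Statistics, 1969.

[20] R. Jayaram, V. Mirrokni, S. Narayanan, P. Zhong. Massively parallel algorithms for high-dimensional Euclidean minimum spanning tree. SODA 2024.

[21] R. Levi, D. Ron, R. Rubinfeld. Local algorithms for sparse spanning graphs. Algorithmica, 2020.

[22] B. Moseley, K. Pruhs, A. Samadian, Y. Wang. Relational algorithms for k-means clustering. ICALP 2021; arXiv:2008.00358.

[23] P. Peng, C. Sohler, Y. Xu. Sublinear algorithms for estimating single-linkage clustering costs. Preprint, 2025.

[24] R. Rubinfeld, G. Tamir, S. Vardi, N. Xie. Fast local computation algorithms. ICS 2011.

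[25] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
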